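# A Short Proof of the Greedy Guarantee for Subtree Extractive Summarization

Claude

*Autonomous unpublished manuscript*

## Abstract

This note gives a short, self-contained proof of the performance guarantee of Morita et al. (2013) for summarization by subtree extraction. The assumptions are theirs: the score is normalized, monotone and submodular, subtrees of one sentence can be merged without changing score or cost, and the greedy algorithm uses the scaling factor $r=1$. We bound the remaining gain of each discarded subtree by one telescoping sum, and then add these bounds over an optimal summary. No recurrence, exponential estimate or exchange argument is needed. The proof gives the ratio $\frac13$, which implies the original ratio $\frac12(1-e^{-1})\approx 0.316$.

## 1 Introduction

A summarizer with a tight length limit benefits from shortening sentences while it selects them. Morita et al. (2013) modeled this task as the selection of rooted dependency subtrees under a budget, with a monotone submodular score. Their problem differs from the usual knapsack setting because subtrees of one sentence overlap, and shared words are paid for only once. Their main theorem states that the better of a greedy summary and the best single subtree attains at least $\frac12(1-e^{-1})$ of the optimal score.

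Their proof follows the classical route for additive costs. It compares every intermediate summary with the optimum, derives a recurrence for the gap between them, and estimates the resulting product by an exponential.

We instead look at one discarded subtree $u$ at a time. Suppose that $u$ would still add $\lambda$ per unit of its cost to the *final* greedy summary. Then it offered at least that rate earlier, and so did everything chosen before it. Together with $u$, those choices exceed the budget $L$, so they score at least $\lambda L$. They also score at most twice as much as the output, since they consist of a partial greedy summary and one subtree. Thus a whole budget's worth of discarded subtrees can add at most twice the output's score, and the optimum is at most three times that score.

The appendix gives this argument in full, for the algorithm and assumptions of the original theorem. It relies on no outside result.

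## 2 Related Work

For a set function $f$ on a finite set $V$, write $\rho_u(X)=f(X\cup\{u\})-f(X)$. The function is *normalized* if $f(\emptyset)=0$. It is *monotone submodular* if

$$\rho_u(X)\ \ge\ \rho_u(Y)\ \ge\ 0\qquad (X\subseteq Y\subseteq V,\ u\in V). \tag{1}$$

Lin and Bilmes (2010) applied budgeted submodular maximization to sentence extraction. Morita et al. (2013) added compression, and Sakaue et al. (2018) later analyzed a different greedy method for compressive summarization.

For additive costs, the better of the greedy set and the best single item has been studied closely. The ratio $\frac12(1-e^{-1})$ appears in Khuller et al. (1999) for coverage functions and in Krause and Guestrin (2005) in general. Larger ratios were proved by Wolsey (1982; 0.357), Tang et al. (2021; 0.405) and Feldman et al. (2020; 0.427). A recent preprint of Baliga et al. (2026) determines the exact ratio, about 0.42944, with computer assistance. Its Proposition 7 also gives a short account of Wolsey's bound. All of these analyses use the exponential decay of the gap to the optimum.

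The closest precedents are arguments that avoid this decay.

- Gupta et al. (2010, Lemma 2.1) treat a cardinality constraint by observing that the final gain of an unchosen element is a lower bound on every greedy gain. Our lemma adapts this observation to overlapping costs.
- Splitting an over-budget set of high density into a feasible part and one item is standard for threshold algorithms (Badanidiyuru and Vondrák, 2014). It gives ratios near $\frac13$ in streaming (Huang et al., 2017).
- Feldman et al. (2020, Theorem 7) sum a uniform lower bound on the greedy densities. They do so for a different algorithm, which tries adding one item to every intermediate solution.
- For additive costs, inequality (2) below follows from Lemmas 2 and 3 of Amanatidis et al. (2020) with sampling probability one. Their proof maintains a fractional comparison solution throughout the run.

The constant $\frac13$ is therefore not new for additive costs. Our contribution is the short direct argument, which also covers the non-additive costs of subtree extraction.

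## 3 Budgeted Submodular Maximization over Subtrees

### 3.1 Problem Definition

We recall the setting of Morita et al. (2013). The finite set $V$ of valid subtrees is partitioned into a family $\mathbb B$ of *valid sets*, one for each sentence. A summary is a subset of $V$, and its score $f$ is normalized, monotone and submodular.

The cost $c(S)$ counts the characters in the word tokens covered by $S$, each token being counted once. More generally, $c$ may be any normalized monotone submodular function that is additive across sentences:

$$c(S)=\sum_{B\in\mathbb B}c(S\cap B).$$

The model imposes two requirements on every nonempty subset $X$ of a valid set $B$.

- **(R1)** The union $t$ of the subtrees in $X$ belongs to $B$.
- **(R2)** This union satisfies $f(\{t\})=f(X)$ and $c(\{t\})=c(X)$.

Given a budget $L>0$, let $S^*$ maximize $f(S)$ subject to $c(S)\le L$. We assume that some subtree fits the budget, since otherwise only the empty summary is feasible.

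We abbreviate $f(\{u\})$ and $c(\{u\})$ to $f(u)$ and $c(u)$. The *residual cost* of $u$ at $X$ is $c_u(X)=c(X\cup\{u\})-c(X)$, and its *density* at $X$ is $\rho_u(X)/c_u(X)$.

### 3.2 Greedy Algorithm

Algorithm 1 restates the algorithm of Morita et al. (2013) with $r=1$, which is the case their theorem covers.

**Algorithm 1** Greedy subtree extraction.

1. Set $X\leftarrow\emptyset$ and $U\leftarrow V$.
2. While $U\neq\emptyset$:
   - (a) Pick $s\in U$ of largest density at $X$, and remove it from $U$.
   - (b) If $c(X\cup\{s\})\le L$, add $s$ to $X$. Otherwise *discard* $s$.
3. Let $G$ be the final $X$, and let $\bar s$ maximize $f(s)$ over all $s\in V$ with $c(s)\le L$.
4. Return $G_f$, the higher-scoring of $G$ and $\{\bar s\}$.

Ties may be broken arbitrarily. A subtree of residual cost zero may be picked at any time, so no convention for division by zero is needed.

**Theorem 1** *In the setting of Section 3.1, Algorithm 1 satisfies*

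$$f(S^*)\ \le\ 2f(G)+f(\bar s). \tag{2}$$

*In particular,*

$$f(G_f)\ \ge\ \tfrac13 f(S^*)\ \ge\ \tfrac12\left(1-e^{-1}\right)f(S^*). \tag{3}$$

The proof is in the appendix.

### 3.3 Relation with Earlier Proofs

Even when specialized to $r=1$, the classical proof has five steps:

1. Locate the first discarded member of the optimum, treating separately the case in which there is none.
2. At every iteration up to that point, bound the greedy density by the current gap to the optimum.
3. Solve the resulting recurrence.
4. Bound the product in its solution by an exponential.
5. Split the over-budget set into a feasible part and one item.

Our proof keeps step 5 and drops steps 1, 3 and 4. It replaces step 2 by a comparison with one fixed subtree, so the lower bound on the density is a constant and the gains can simply be added. The optimum enters only once, after the run has been analyzed.

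The exchange proof of Amanatidis et al. (2020) also has no recurrence. In its place, it orders the optimal items by cost, evicts them fractionally as greedy items arrive, and checks that each charged item still fitted when it was evicted. Our proof needs no such ordering, auxiliary solution or assignment of charges.

The preliminary step of merging the optimal subtrees within each sentence comes from Morita et al. (2013). We include its justification.

## 4 Conclusions and Future Work

Under the assumptions of Morita et al. (2013), their guarantee follows from a single bound on the gain of a discarded subtree, and the constant improves to $\frac13$. We do not claim that this constant is tight. A natural next question is whether the exact ratio for additive costs also holds for subtree costs.

## Appendix

We use the notation of Section 3 and put $M=f(G)+f(\bar s)$.

**Lemma 1** *Every $u\in V$ with $c(u)\le L$ satisfies $\rho_u(G)\le M\,c(u)/L$.*

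**Proof.** If $u\in G$, the left side is zero. Otherwise $u$ was discarded when the current summary was some $H\subseteq G$, so

$$c(H)\le L<c(H\cup\{u\}).$$

For every $X\subseteq H$, submodularity of $c$ and of $f$ gives

$$0<c_u(H)\le c_u(X)\le c(u)\qquad\text{and}\qquad \rho_u(X)\ge\rho_u(G)\ge0 .$$

Hence, until it was picked, $u$ was a candidate of density at least $\lambda=\rho_u(G)/c(u)$. By the greedy rule, each $s\in H\cup\{u\}$ therefore satisfied

$$\rho_s(X)\ \ge\ \lambda\,c_s(X),$$

where $X$ is the summary at the moment $s$ was picked. (If $c_s(X)=0$, this is just monotonicity.) Summed in the order of picking, these inequalities telescope to $f(H\cup\{u\})\ge\lambda\,c(H\cup\{u\})$. Using (1) and $c(u)\le L$, we obtain

$$\lambda L\ \le\ f(H\cup\{u\})\ \le\ f(H)+f(u)\ \le\ f(G)+f(\bar s)\ =\ M. \qquad\square$$

**Proof of Theorem 1.** For each valid set $B$ that meets $S^*$, merge $S^*\cap B$ into its union, which is valid by (R1). Let $T$ be the set of these unions. By (R2) and additivity across sentences,

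$$\sum_{t\in T}c(t)=c(S^*)\le L.$$

Each $s\in S^*$ is contained in some $t\in T$, and (R2) gives $f(\{s,t\})=f(t)$. By (1), $s$ then adds nothing to any superset of $T$, so $f(S^*)\le f(S^*\cup T)=f(T)$.

Now add the members of $T$ to $G$ one at a time. By (1), each $t$ contributes at most $\rho_t(G)$. Since $c(t)\le L$, Lemma 1 applies, and

$$f(S^*)\ \le\ f(G\cup T)\ \le\ f(G)+\sum_{t\in T}\rho_t(G)\ \le\ f(G)+\frac ML\sum_{t\in T}c(t)\ \le\ f(G)+M .$$

This is (2). Both $f(G)$ and $f(\bar s)$ are at most $f(G_f)$, which gives the first inequality in (3). The second holds because $e<3$. $\square$
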